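\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\def\vc{\mathrm{VC}}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\RR{\mathbb{R}}
\def\Y{\mathcal{Y}}
\def\T{\mathcal{T}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{\bf Nonignorable Nonresponse without an Exclusion Restriction: Optimal Rates for Most Coefficient Vectors with Many Normal Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Methods that search for a nonresponse instrument assume that one exists. We show that, with many normal covariates, every propensity has approximate instruments, and that they suffice to estimate most regression functions. Consider $N$ units, $p$ normal covariates, and a smooth parametric single-index outcome model satisfying conditions that hold for logistic, probit, Poisson and Student $t$ regression. Let the propensity be any measurable function of the response and all covariates that is bounded away from zero. When $N$ is at most a fixed power of $p$, we construct an estimator whose mean squared error has the complete-data order $p/N$. For each propensity, this holds on any sphere of coefficient vectors with fixed radius and bounded center, apart from a fraction smaller than a prescribed power of $1/p$. Under further conditions we obtain consistent variable and model selection and root-$N$ inference. The normal linear model behaves differently. When its coefficient vector has a uniformly random direction and only the overall response rate is bounded below, the minimax rate is $\min(1,p/N+1/p)$ if the lower bounds $r_0$ on the response rate and $\rho_0$ on the multiple correlation satisfy $r_0^2+\rho_0^2>1$. No estimator is uniformly consistent as $p\to\infty$ if $r_0^2+\rho_0^2<1$.

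\section{Introduction}

In surveys and clinical studies, whether an outcome is recorded often depends on its value. Write $Y$ for the outcome, $X$ for a fully observed vector of $p$ covariates, and $R$ for the indicator that $Y$ is recorded. Nonresponse is nonignorable when the propensity $\pi(y,x)=P(R=1|Y=y,X=x)$ varies with $y$. The observed data then determine only the product of $\pi(y,x)$ and the conditional density $p(y|x)$.

The two factors can sometimes be separated when both are parametric \citep{miao2016}. A propensity model is hard to justify, however, so \citet{tang2003} and \citet{zhao2015} left the form of $\pi$ unspecified and modeled only the outcome. We take the same view and assume that
\begin{equation}\label{model}
p(y|x)=p_\theta(y,x)=f(y|\beta'x;\eta),\qquad \theta=(\eta,\beta),
\end{equation}
where $f$ is known and $\eta$ collects the intercept and other low-dimensional parameters.

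Estimation in this approach relies on an instrument, or shadow variable \citep{dh2010,wang2014}. This is a part $Z$ of $X=(U,Z)$ that is related to $Y$ given $U$ and satisfies the exclusion restriction
\begin{equation}\label{excl}
P(R=1|Y,X)=P(R=1|Y,U).
\end{equation}
Because $Z$ is rarely known, \citet{chen2021} and \citet{chen2025} search for it among the components of $X$, the latter together with variable and model selection. \citet{wang2021} search under a parametric propensity, and \citet{zhao2021} search among linear functions of $X$ under a semiparametric one. All these methods require some candidate to satisfy \eqref{excl} exactly.

If no candidate does, the worst case is discouraging. In logistic regression, let $\tilde\theta$ differ from $\theta$ by $\log 2$ in the intercept. Then $\pi=p_{\tilde\theta}/(2p_\theta)$ lies in $[1/4,1]$, and $(\theta,\pi)$ produces the same data as $\tilde\theta$ with constant propensity $1/2$. In the normal linear model, a lower bound on $\pi$ does permit consistent estimation \citep{ma2024}. But even with normal covariates, the worst-case squared error is at least of order $1/\log(N/p)$ for a sample of size $N\gg p$ \citep{verchand2026}. Work on regression with unknown truncation instead restricts the mechanism, for example to depend on $Y$ alone \citep{kouridakis2026}.

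The propensity in the logistic example is tailored to $\beta$. This paper shows that, with many normal covariates, a given propensity can be tailored to very few values of $\beta$. Fix any measurable $\pi$ bounded away from zero and any bounded $\beta_0$, both unknown, and consider
\begin{equation}\label{sphere}
\beta=\beta_0+\varrho v,\qquad |v|=1,
\end{equation}
where $\varrho>0$ is a constant. Suppose that $N$ is at most a fixed power of $p$, and that $f$ satisfies conditions C1--C3 below, which exclude the normal linear model. Our main theorem gives an estimator with the complete-data squared error $O(p/N)$ for all but a vanishing fraction of directions $v$. The propensity need not be smooth or of low dimension, and it need not have any instrument.

Applying this result to a particular population means assuming that some component of $\beta$ is unrelated to the response mechanism. Related assumptions have been used for invalid instruments \citep{kolesar2015} and for confounding \citep{janzing2018}, and \citet{linero2021} warns that prior independence of outcome and selection models is informative in high dimensions. In \eqref{sphere}, which follows the smoothed analysis of \citet{spielman2004}, the assumption concerns only $\varrho v$. The propensity may depend on $\beta_0'x$ in any way.

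Section 2 shows that approximate instruments always exist. Section 3 gives the estimator and the main theorem. Section 4 treats variable selection, model selection and asymptotic normality. Section 5 finds the minimax rate and a sharp response-rate threshold for the normal linear model with $\beta_0=0$. Proofs are in the Appendix.

\section{Existence of Approximate Instruments}

Throughout, $p\ge4$ and $X$ has distribution $\gamma=N(0,I_p)$. An unknown mean and covariance are discussed in Section 3. Densities of $Y$ are taken with respect to a probability measure $\nu$ on $\RR$ with support $\Y$, which may be discrete or continuous. We write $\Omega=\nu\otimes\gamma$, $|\cdot|$ for the Euclidean norm, and $\partial_v$ for the derivative in $x$ along $v$.

For a unit vector $v$, the variable $Z=v'X$ satisfies \eqref{excl} with $U=X-Zv$ when $\pi$ is constant along $v$. Since $\pi$ need not be differentiable, we measure departures from this condition through the adjoint of $\partial_v$,
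\[
T_v\varphi=(v'x)\varphi-\partial_v\varphi .
\]
A test function is a smooth $\varphi(y,x)$ that vanishes for large $|y|$ and whose derivatives grow at most polynomially. For an integer $k\ge1$, define the \emph{invalidity of order $k$} of $v$ by
\[
I_k(v;\pi)=\sup\Big\{\int\pi\,T_v^k\varphi\,d\Omega:\ \|\varphi\|_k\le1\Big\},
\qquad
\|\varphi\|_k^2=\sum_{l=0}^k\int|\nabla_x^l\varphi|^2d\Omega .
\]
For smooth $\pi$ with bounded derivatives, the first integral equals $\int\varphi\,\partial_v^k\pi\,d\Omega$. Thus $I_k$ is a weak norm of $\partial_v^k\pi$.

For a random unit vector $v$, let $\kappa_k$ be the largest eigenvalue of $E\{v^{\otimes k}(v^{\otimes k})'\}$. It is small when the distribution of $v$ is spread out.

\begin{Theorem}\label{thm:exist}
Let $\pi:\RR\times\RR^p\to[0,1]$ be measurable. There are constants $C_k$, depending only on $k$, such that the following hold.
\begin{enumerate}[(i)]
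\item $I_k(v;\pi)=0$ if and only if $\pi$ is constant along $v$, up to an $\Omega$-null set.
\item $\sum_{j=1}^pI_1(e_j;\pi)^2\le1/4$ for every orthonormal basis $e_1,\dots,e_p$.
\item $E\,I_k(v;\pi)^2\le C_k\kappa_k$ for every random unit vector $v$. If $v$ is uniform on the sphere, then $\kappa_1=1/p$ and $\kappa_k\le C_kp^{-k/2}$.
\end{enumerate}
\end{Theorem}

The proof bounds the trace of an influence matrix. Related arguments are used in learning theory to reduce the dimension of smoothed functions of normal vectors \citep{de2020,diak2023}. What we need from them is the version of order $k$, which drives the invalidity of a typical direction below any power of $1/p$.

Theorem \ref{thm:exist} does not yet give a method. A direction drawn at random by the analyst is nearly valid, but it is also nearly orthogonal to $\beta$, and hence nearly irrelevant to $Y$. A typical $v$ in \eqref{sphere} is both nearly valid and relevant, but it is unknown. We must therefore search over directions, and show that a wrong direction cannot make a wrong $\theta$ fit the data.

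\section{Instrument Search and Estimation}

We allow finitely many candidate models in \eqref{model}. Thus $\eta$ ranges over a disjoint union $H$ of compact subsets $H_1,\dots,H_J$ of Euclidean spaces, one for each model. When $\theta$ and $\tilde\theta$ belong to different models, we set $|\theta-\tilde\theta|=1+|\beta-\tilde\beta|$. Neither $f$ nor $H$ changes with $p$. Let $L(y,t;\eta)=\log f(y|t;\eta)$, with partial derivatives $L_t$ and $L_\eta$. We assume the following.
\begin{enumerate}[C1.]
\item $f$ is positive and infinitely differentiable in $(y,t,\eta)$, for $(y,t)\in\RR^2$ and $\eta$ in a neighborhood of each $H_j$. For each $\eta\in H$ there is a $y\in\Y$ with $\inf_tf(y|t;\eta)=0$.
\item If $\eta,\tilde\eta\in H$, $c\neq0$, and $f(y|ct;\tilde\eta)/f(y|t;\eta)$ is free of $t$ for every $y\in\Y$, then $c=1$ and $\tilde\eta=\eta$.
\item For each $\eta\in H$ and $(c,h)\ne0$, there is a $y\in\Y$ such that $ctL_t+h'L_\eta$ is not a polynomial in $t$.
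\end{enumerate}
For a discrete response, C1 refers to any smooth extension in $y$. Condition C2 rules out confusion between the outcome model and a propensity that depends on $y$ alone. It also requires that the candidate models do not overlap. The conditions hold for two large classes of models.

\medskip
\noindent{\bf Example 1.} Let $L=y(\alpha+t)-b(\alpha+t)$ and $\eta=\alpha$, where $b$ is the everywhere finite cumulant generating function of a nondegenerate, nonnormal $\nu$. This includes logistic and Poisson regression. Strict concavity in $t$ gives C1. In C2, comparing two values of $y$ gives $c=1$, and then $b'(\tilde\alpha+t)=b'(\alpha+t)$ gives $\tilde\alpha=\alpha$. The function in C3 is $(ct+h)\{y-b'(\alpha+t)\}$. If it were a polynomial, so would be $b$, and $\nu$ would be normal by Marcinkiewicz's theorem.

\medskip
\noindent{\bf Example 2.} Let $Y=\alpha+\beta'X+\sigma\epsilon$ and $\eta=(\alpha,\sigma)$ with $\sigma>0$. Here $\epsilon$ is independent of $X$ and has Lebesgue density $\exp(\psi)$, where $\psi$ is smooth and not a polynomial. This includes $t$, logistic and normal mixture errors. C1 holds with $\nu=N(0,1)$. In C2, differentiation gives
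\[
c\,\psi'\{(y-\tilde\alpha-ct)/\tilde\sigma\}/\tilde\sigma=\psi'\{(y-\alpha-t)/\sigma\}/\sigma .
\]
If $c\ne1$, the two arguments vary independently and $\psi'$ is constant, which is impossible. If $c=1$, integration in $y$ shows that the two densities agree. The function in C3 is $-\{(ct+h_1+h_2z)\psi'(z)+h_2\}/\sigma$ with $z=(y-\alpha-t)/\sigma$. It is a polynomial for every $y$ only if $\psi$ is one.

\medskip
The same checks apply to probit regression, and to logistic and probit regression taken together as two candidate models.

We observe $N$ independent copies $(x_i,r_i,r_iy_i)$ of $(X,R,RY)$. The empirical and model-based subdistributions of the respondents are
\[
Q_N=\frac1N\sum_{i:\,r_i=1}\delta_{(y_i,x_i)},\qquad dQ_{\theta,\pi}=\pi\,p_\theta\,d\Omega .
\]
Let $m\le p$ be a sparsity level, with $m=p$ meaning no restriction. For a signed measure $Q$, put
\[
\|Q\|=\sup_{A,g}\Big|\int g(y,A'x)\,dQ\Big| .
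\]
Here $A$ ranges over $p\times4$ matrices with orthonormal columns and at most $4m$ nonzero rows. The function $g$ ranges over the $1$-Lipschitz members of $C_c^\infty(\RR^5)$ with $\int|\partial_1\cdots\partial_5g|\le1$.

Fix $B>\varrho>0$. Let $\T$ be the set of pairs $(\theta,v)$ such that $\eta\in H$, $|\beta|\le B$, $|v|=1$, $\beta'v\ge\varrho/2$, and $\beta$ and $v$ each have at most $m$ nonzero components. The bound on $\beta'v$ requires the candidate instrument to be relevant. Like the criterion of \citet{chen2021}, our validation criterion compares an empirical distribution with a model-based one:
\begin{equation}\label{vc}
\vc(\theta,v)=\inf_{0\le\tilde\pi\le1}\big\{\|Q_N-Q_{\theta,\tilde\pi}\|+I_k(v;\tilde\pi)\big\}.
\end{equation}
The infimum is over all measurable propensities. The criterion is continuous on the compact set $\T$, and we let $(\hat\theta,\hat v)$ be a measurable minimizer. It uses no knowledge of $\beta_0$ or $\pi$.

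\begin{Theorem}\label{thm:main}
Assume $X\sim N(0,I_p)$, model \eqref{model} with C1--C3, and a measurable propensity $\pi\ge\pi_*>0$. For each $k\ge1$ there is a constant $C$, depending only on $f,\nu,H,B,\varrho,\pi_*$ and $k$, such that the following hold for all $N$, $p$ and $m$.
\begin{enumerate}[(i)]
\item For every $v$ with $(\theta,v)\in\T$,
\[
E|\hat\theta-\theta|^2\le C\Big\{\frac{m\log(ep/m)}N+I_k(v;\pi)^2\Big\}.
\]
\item Fix $\pi$, $\eta$ and $\beta_0$ with $|\beta_0|\le B-\varrho$. Let $\beta$ be given by \eqref{sphere} with $v$ random, and suppose that $\beta$ and $v$ have at most $m$ nonzero components. Then, averaging over $v$ and the data,
\[
E|\hat\theta-\theta|^2\le C\Big\{\frac{m\log(ep/m)}N+\kappa_k\Big\}.
\]
For $m=p$ and uniform $v$, the bound is $C(p/N+p^{-k/2})$.
\item Let $m=p$, and fix $\pi$, $\eta$ and $\beta_0$ as in (ii). For every $v$ in \eqref{sphere} outside a set of uniform probability at most $Cp^{-k/4}$,
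\[
E|\hat\theta-\theta|^2\le C(p/N+p^{-k/4}).
\]
\end{enumerate}
\end{Theorem}

If $p\le N\le p^a$ for a constant $a$, then any $k\ge4a$ gives the rate $p/N$ in (iii), and in (ii) for uniform $v$. Even with complete data, no estimator has a smaller order of average risk over the sphere, provided that the Kullback--Leibler divergence between coefficients $\beta$ and $\tilde\beta$ is $O(|\beta-\tilde\beta|^2)$, as in logistic regression. This is Lemma \ref{lem:fano} in the Appendix. In this regime an arbitrary nonignorable mechanism costs only a constant factor.

The exceptional set in (iii) depends on $\pi$, and the logistic example in Section 1 shows that it cannot be removed. Part (i) involves no random coefficients. In particular, if an exact instrument with $\beta'v\ge\varrho/2$ exists in an unknown direction, then $\hat\theta$ is root-$N$ consistent for fixed $p$, uniformly over such propensities with $\pi\ge\pi_*$.

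The key step is that a moment of the form $T_v^kT_{\tilde v}^k\varphi$ is nearly valid if either $v$ or $\tilde v$ is. Two explanations of the data with different instruments can therefore be compared on the same moments. The use of mixed derivatives of a log density is familiar from compatible conditional distributions \citep{arnold1989} and from identification under outcome-dependent selection \citep{zhang2016}. We turn it into a linear error bound by a compactness argument of the kind used for mixtures by \citet{chen1995}. The constant is free of $p$ because only the four vectors $\beta,\tilde\beta,v,\tilde v$ are involved.

The mean and covariance of the covariates need not be known when $m=p$ and $p/N\to0$. Up to a rotation, sample standardization replaces $x_i$ by $S^{-1/2}(x_i-\bar x)$, where $\bar x$ and $S$ are the sample mean and covariance of the $x_i$. Since $g$ is Lipschitz, this moves $Q_N$ by at most $2\|S^{1/2}-I_p\|_{\rm op}+|\bar x|=O_P\{(p/N)^{1/2}\}$. By inequality \eqref{oracle} in the Appendix, the rates of Theorem \ref{thm:main} then hold in probability.

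\section{Variable Selection, Model Selection and Inference}

The covariates needed in $p(y|x)$ form the vector $X_*=(X_j:\beta_j\ne0)$. We select the model containing $\hat\eta$ and the variables $\hat X_*=(X_j:|\hat\beta_j|>t_N)$, where $t_N$ is a threshold. This solves the variable and model selection problems of \citet{chen2025} in our setting, without \eqref{excl}.

\begin{Corollary}\label{cor:sel}
Assume the conditions of Theorem \ref{thm:main}(ii) and that $a_N^2=m\log(ep/m)/N+\kappa_k\to0$. Then
\begin{enumerate}[(i)]
\item the correct model is selected with probability tending to 1;
\item $P(\hat X_*=X_*)\to1$ if $t_N/a_N\to\infty$ and every nonzero $|\beta_j|$ is at least $2t_N$.
\end{enumerate}
\end{Corollary}

For example, suppose that the nonzero entries of $v$ have uniformly random positions and independent symmetric signs. Then $\kappa_1=1/p$. For $p\ge N$ and $k=1$, the quantity $a_N^2$ has the usual order $m\log(ep/m)/N$ of sparse regression with complete data. The covariates in the support of $\beta_0$ may be exactly those that drive nonresponse.

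For inference we take $m=p$ and $\beta_0=0$, so that the linear predictor is itself an approximate instrument. Within the selected model, let $u=\beta/|\beta|$ and $s_\theta=\nabla_\theta\log p_\theta$. Let $\chi\in C_c^\infty(\RR^2)$ be nonnegative and equal to 1 on $[-M,M]^2$. Define
\[
\varphi_\theta=\chi(y,\beta'x)\,\partial_u^ks_\theta,\qquad
\psi_\theta=r\,\frac{T_u^k\varphi_\theta}{p_\theta},\qquad
\Psi_N(\theta)=\frac1N\sum_{i=1}^N\psi_\theta(y_i,x_i,r_i),
\]
and the one-step estimator
\[
\check\theta=\hat\theta-\hat K^{-1}\Psi_N(\hat\theta),\qquad \hat K=\nabla_\theta\Psi_N(\hat\theta).
\]
Let $\mu(\theta)$ be a scalar parameter. We assume that, on a neighborhood of fixed radius of the true value and uniformly in $p$, its Hessian is bounded in operator norm and the length of its gradient is bounded away from $0$ and $\infty$. Examples are a regression coefficient and, in logistic, probit or Poisson regression, the population mean $E(Y)$. Put
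\[
\hat s^{\,2}=\frac1N\sum_{i=1}^N\{\nabla\mu(\hat\theta)'\hat K^{-1}\psi_{\hat\theta}(y_i,x_i,r_i)\}^2 .
\]

\begin{Theorem}\label{thm:clt}
Assume the conditions of Theorem \ref{thm:main}(ii) with $m=p$, $\beta_0=0$, $\eta$ fixed and $v$ uniform. Let $M$ be a sufficiently large constant. If $p^5/N\to0$ and $N/p^{k/2}\to0$, then
\[
N^{1/2}\{\mu(\check\theta)-\mu(\theta)\}/\hat s\ \to\ N(0,1)\quad\text{in distribution.}
\]
\end{Theorem}

\section{The Normal Linear Model}

The model $Y|X\sim N(\alpha+\beta'X,\sigma^2)$ is the one used in the numerical work of \citet{chen2025}. It satisfies C1 and C2, but its scores are polynomials, so C3 fails. We now show that its rate is different, and we also remove the pointwise lower bound on $\pi$.

Let $\rho=|\beta|/(\sigma^2+|\beta|^2)^{1/2}$ be the multiple correlation. Fix $0<\rho_0<\rho_1<1$ and $0<r_0<1$, and let
\[
\Theta=\{(\alpha,\sigma,\beta):\ |\alpha|\le1,\ 1/2\le\sigma\le2,\ \rho_0\le\rho\le\rho_1\}.
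\]
Let $v=\beta/|\beta|$ be uniform on the sphere. For an estimator $\bar\theta$, consider the two maximum risks
\[
\mathcal R(\bar\theta)=\sup_{\alpha,\sigma,\rho}\ \sup_{0\le\pi\le1}E\big[|\bar\theta-\theta|^2\,1\{P(R=1|v)\ge r_0\}\big],
\qquad
\mathcal R_*(\bar\theta)=\sup_{\alpha,\sigma,\rho}\ \sup_{\pi_*\le\pi\le1}E|\bar\theta-\theta|^2 ,
\]
where $(\alpha,\sigma,\rho)$ is restricted as in $\Theta$. The first allows the propensity to vanish on arbitrary sets, and counts only populations whose response rate is at least $r_0$. In this section, $\hat\theta$ minimizes $\vc(\theta,\beta/|\beta|)$ over $\Theta$, with $k=1$ and $m=p$.

\begin{Theorem}\label{thm:normal}
There are positive constants $c$, $C$ and $p_0$, depending only on $\rho_0,\rho_1,r_0$ and $\pi_*$, such that the following hold for all $N\ge2$ and $p\ge p_0$.
\begin{enumerate}[(i)]
\item If $r_0^2+\rho_0^2>1$, then
\[
c\min(1,p/N+1/p)\le\inf_{\bar\theta}\mathcal R(\bar\theta)\le\mathcal R(\hat\theta)\le C\min(1,p/N+1/p).
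\]
\item If $r_0^2+\rho_0^2<1$, then $\inf_{\bar\theta}\mathcal R(\bar\theta)\ge c$.
\item $\mathcal R_*(\hat\theta)\le C(p/N+1/p)$. If $\pi_*\le1/4$, then $\inf_{\bar\theta}\mathcal R_*(\bar\theta)\ge c/(p\log N)$.
\end{enumerate}
\end{Theorem}

For instance, if the covariates explain at least half the variance of $Y$, the critical response rate is $2^{-1/2}$, about 71\%. The upper bound in (iii) is polynomial in $1/N$ when $p=N^a$ with $0<a<1$. This contrasts with the logarithmic rate of \citet{verchand2026}, where the propensity may be chosen after $\beta$. The lower bound in (iii) shows that C3 cannot be dropped from Theorem \ref{thm:main}, which would otherwise give risk $O(p^{-2})$ for $N=p^3$ and $k=4$.

\section{Conclusion}

With many normal covariates, an exclusion restriction can be replaced by the assumption that one component of the coefficient vector is unrelated to the propensity. Under C1--C3, a propensity bounded away from zero, and a sample size polynomial in $p$, this is enough for the complete-data rate. In the normal linear model with a random coefficient direction, the number of covariates limits the accuracy and the response rate has a sharp threshold.

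The results have three limitations. The proofs use normality of the covariates. The constants in the upper bounds come from compactness and are not explicit, so we make no claim about performance at a given sample size. Finally, the inner problem in \eqref{vc} is convex but the outer one is not, and we give no polynomial-time algorithm.

\section*{Appendix: Proofs}

We use two elementary facts. First, $T_v\varphi=-e^{|x|^2/2}\partial_v(e^{-|x|^2/2}\varphi)$, so the operators $T_v$ commute. Second, for smooth $S$,
\begin{equation}\label{leib}
S\,T_v\varphi=T_v(S\varphi)+(\partial_vS)\varphi .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
If $\pi$ is constant along $v$, integration along $v$ gives $I_k=0$. Conversely, suppose only that $\int\pi T_v^k\varphi\,d\Omega=0$ for all $\varphi\in C_c^\infty$. Take $\varphi=\varphi_1(y)\varphi_2(x)$ with $\varphi_2$ in a countable dense set. Then, for $\nu$-almost every $y$, $\partial_v^k\pi(y,\cdot)=0$ as a distribution. Every mollification of $\pi(y,\cdot)$ is a bounded polynomial on each line parallel to $v$, and so is constant on it. This proves (i).

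Let $\pi_n$ and $\varphi_n$ be the components of Hermite degree $n$ in $x$, and put $(n)_l=n(n-1)\cdots(n-l+1)$. Differentiation lowers the Hermite degree by one, and $\int|\nabla_x^l\varphi_n|^2d\Omega=(n)_l\int\varphi_n^2d\Omega$. Since $(n+k)_k$ is a polynomial of degree $k$ in $n$, we have $(n+k)_k\le A_k\sum_{l\le k}(n)_l$ for a constant $A_k$, with $A_1=1$. By orthogonality and the Cauchy--Schwarz inequality,
\[
\Big(\int\pi T_v^k\varphi\,d\Omega\Big)^2
=\Big(\sum_{n\ge k}\int(\partial_v^k\pi_n)\varphi_{n-k}\,d\Omega\Big)^2
\le A_k\|\varphi\|_k^2\sum_{n\ge k}\frac{\int(\partial_v^k\pi_n)^2d\Omega}{(n)_k}.
\]
Hence $I_k(v;\pi)^2\le A_k(v^{\otimes k})'\Gamma v^{\otimes k}$, where
\[
\Gamma=\sum_{n\ge k}\frac1{(n)_k}\int(\nabla_x^k\pi_n)(\nabla_x^k\pi_n)'\,d\Omega
\]
is positive semidefinite. Its trace is $\sum_{n\ge k}\int\pi_n^2d\Omega\le\int{\rm Var}\{\pi(y,X)\}d\nu(y)\le1/4$. This gives (ii) and $E I_k^2\le A_k\kappa_k/4$.

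For uniform $v$, $E(vv')=I_p/p$. If $\tilde v$ is an independent copy of $v$, bounding the largest eigenvalue by the Frobenius norm gives $\kappa_k^2\le E(v'\tilde v)^{2k}\le(2k-1)!!\,p^{-k}$.
\end{proof}

\begin{Lemma}\label{lem:score}
Assume C1 and C3. Let $(h,w)\ne0$ and $S=h'L_\eta(y,\beta'x;\eta)+(w'x)L_t(y,\beta'x;\eta)$. If none of $v_1,\dots,v_l$ is orthogonal to $\beta$, then $\partial_{v_1}\cdots\partial_{v_l}S$ does not vanish identically on $\Y\times\RR^p$.
\end{Lemma}

\begin{proof}
Suppose that it does, and write $w=c\beta+w_\perp$ with $w_\perp'\beta=0$. Note that $\partial_{w_\perp}S=|w_\perp|^2L_t$. If $w_\perp\ne0$, it follows that $\partial_t^lL_t=0$. Then $tL_t$ is a polynomial for every $y\in\Y$, contrary to C3. If $w_\perp=0$, then $S=h'L_\eta+ctL_t$ with $t=\beta'x$. Its $l$th derivative in $t$ vanishes, again contrary to C3.
\end{proof}

\begin{Lemma}\label{lem:stab}
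Assume C1--C3. There is a constant $C$, free of $p$ and $m$, with the following property. For all $(\theta,v),(\tilde\theta,\tilde v)\in\T$ and all measurable $\pi_*\le\pi\le1$ and $0\le\tilde\pi\le1$,
\begin{equation}\label{stab}
|\theta-\tilde\theta|\le C\delta,\qquad
\delta=\|Q_{\theta,\pi}-Q_{\tilde\theta,\tilde\pi}\|+I_k(v;\pi)+I_k(\tilde v;\tilde\pi).
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1: reduction to $p=4$.} Choose an admissible matrix $A$ whose range contains $\beta,\tilde\beta,v,\tilde v$. Replace $X$ by $A'X$, these four vectors by their images under $A'$, and $\pi$ by $E\{\pi(y,X)|A'X\}$, and likewise $\tilde\pi$. This preserves $|\theta-\tilde\theta|$, all inner products, and the bounds on the propensities. No term of $\delta$ increases, because each supremum is now restricted to functions of $(y,A'x)$. So we may take $p=m=4$.

Suppose that \eqref{stab} fails for every $C$. Then there are sequences, indexed by $n$, for which $\Delta_n=|\theta_n-\tilde\theta_n|>0$ and $\delta_n/\Delta_n\to0$. As $\Delta_n$ is bounded, $\delta_n\to0$. Pass to a subsequence along which $(\theta_n,v_n)\to(\theta,v)$ and $(\tilde\theta_n,\tilde v_n)\to(\tilde\theta,\tilde v)$ in $\T$, and $\pi_n\to\pi$ and $\tilde\pi_n\to\tilde\pi$ in the weak$^*$ topology of $L^\infty(\Omega)$. The limits satisfy $\pi_*\le\pi\le1$ and $0\le\tilde\pi\le1$.

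\emph{Step 2: the limits agree.} For $\varphi\in C_c^\infty(\RR^5)$, the functions $T_{v_n}^k\varphi$ and $\varphi p_{\theta_n}$ converge uniformly, as do their counterparts with tildes. Therefore
\[
\int\pi T_v^k\varphi\,d\Omega=\int\tilde\pi T_{\tilde v}^k\varphi\,d\Omega=0,\qquad
\pi p_\theta=\tilde\pi p_{\tilde\theta}\quad\Omega\text{-a.e.}
\]
By the proof of Theorem \ref{thm:exist}(i), $\pi$ is constant along $v$ and $\tilde\pi$ is constant along $\tilde v$. The smooth function $D=\log p_{\tilde\theta}-\log p_\theta$ equals $\log\pi-\log\tilde\pi$ almost everywhere. Its mixed second differences along $v$ and $\tilde v$ thus vanish almost everywhere. By continuity,
\begin{equation}\label{D}
D\ge\log\pi_*\quad\text{and}\quad\partial_v\partial_{\tilde v}D=0\qquad\text{on }\Y\times\RR^4 .
\end{equation}
If $\beta$ and $\tilde\beta$ were linearly independent, we could hold $\beta'x$ fixed and vary $\tilde\beta'x$. By C1, $D$ would be unbounded below for some $y\in\Y$. Hence $\tilde\beta=c\beta$ with $c\neq0$, and $D=L(y,ct;\tilde\eta)-L(y,t;\eta)$ with $t=\beta'x$.

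Both $\beta'v$ and $\beta'\tilde v=\tilde\beta'\tilde v/c$ are nonzero. So \eqref{D} shows that $D$ is affine in $t$ and bounded below, and therefore free of $t$. By C2, $\tilde\theta=\theta$. Consequently $\tilde\pi=\pi$, and $\pi$ is constant along both $v$ and $\tilde v$.

\emph{Step 3: linearization.} For large $n$, $\theta_n$ and $\tilde\theta_n$ lie in the same model. Along a further subsequence, $(\theta_n-\tilde\theta_n)/\Delta_n$ converges to a unit vector $(h,w)$. Then $(p_{\theta_n}/p_{\tilde\theta_n}-1)/\Delta_n$ converges locally uniformly to the function $S$ of Lemma \ref{lem:score}.

Fix $\varphi\in C_c^\infty(\RR^5)$ and put $g_n=T_{v_n}^kT_{\tilde v_n}^k\varphi=T_{\tilde v_n}^kT_{v_n}^k\varphi$. We have
\[
\int\pi_n\Big(\frac{p_{\theta_n}}{p_{\tilde\theta_n}}-1\Big)g_n\,d\Omega
=\int\frac{g_n}{p_{\tilde\theta_n}}\,d(Q_{\theta_n,\pi_n}-Q_{\tilde\theta_n,\tilde\pi_n})
+\int\tilde\pi_ng_n\,d\Omega-\int\pi_ng_n\,d\Omega .
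\]
The first term on the right is $O(\delta_n)$, because the functions $g_n/p_{\tilde\theta_n}$ have a common compact support and uniformly bounded derivatives of each order. The other two are $O(\delta_n)$ by the two expressions for $g_n$. Dividing by $\Delta_n$ and taking limits gives
\[
\int\pi S\,T_v^kT_{\tilde v}^k\varphi\,d\Omega=0 .
\]
Now apply \eqref{leib} $2k$ times. By Step 2, each term of the form $T_v(\cdot)$ or $T_{\tilde v}(\cdot)$ integrates to zero against $\pi$. We obtain $\int\pi\varphi\,\partial_v^k\partial_{\tilde v}^kS\,d\Omega=0$ for all $\varphi$. Since $\pi\ge\pi_*$, the continuous function $\partial_v^k\partial_{\tilde v}^kS$ vanishes on $\Y\times\RR^4$. This contradicts Lemma \ref{lem:score}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $Q=Q_{\theta,\pi}$ and let $(\theta,v)\in\T$. Taking $\tilde\pi=\pi$ in \eqref{vc} gives $\vc(\hat\theta,\hat v)\le\vc(\theta,v)\le\|Q_N-Q\|+I_k(v;\pi)$. Apply Lemma \ref{lem:stab} to $(\hat\theta,\hat v,\tilde\pi)$, use the triangle inequality, and take the infimum over $\tilde\pi$. This yields the deterministic bound
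\begin{equation}\label{oracle}
|\hat\theta-\theta|\le2C\{\|Q_N-Q\|+I_k(v;\pi)\}.
\end{equation}

Every admissible $g$ satisfies $g(z)=\int1\{t\le z\}\,\partial_1\cdots\partial_5g(t)\,dt$, with the inequality taken coordinatewise. So $\|Q_N-Q\|$ is at most the largest difference between the empirical and true probabilities of the events $\{R=1,\ (Y,A'X)\ge t\}$. Apart from the fixed event $R=1$, each is an intersection of five half-spaces whose normal vectors have at most $s=\min(4m,p)$ nonzero entries. By Sauer's lemma, these events pick out at most $[\binom{p+1}{s}\{en/(s+1)\}^{s+1}]^5$ subsets of any $n>s$ points. Their Vapnik--Chervonenkis dimension is therefore $O\{m\log(ep/m)\}$. For a class of events of dimension $d$, the expected squared uniform deviation is at most a universal constant times $d/N$ \citep[Theorems 2.6.4 and 2.14.1]{vw1996}. Thus
\begin{equation}\label{emp}
E\|Q_N-Q\|^2\le C\,m\log(ep/m)/N,
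\end{equation}
and (i) follows.

Under \eqref{sphere}, $\beta'v=\varrho+\beta_0'v$, so $(\theta,v)\in\T$ unless $|\beta_0'v|>\varrho/2$. Since $E(\beta_0'v)^{2k}\le B^{2k}\kappa_k$, this event has probability at most $(2B/\varrho)^{2k}\kappa_k$. The loss is bounded, so (i) and Theorem \ref{thm:exist}(iii) give (ii). For (iii), exclude also the set where $I_k(v;\pi)^2>p^{-k/4}$. By Markov's inequality its probability is $O(p^{-k/4})$.
\end{proof}

\begin{Lemma}\label{lem:fano}
Suppose that there is no nonresponse, $\eta$ and $\beta_0$ are known, and $v$ in \eqref{sphere} is uniform. If the divergence between the laws of one observation under $\beta$ and $\tilde\beta$ is at most $C|\beta-\tilde\beta|^2$, then every estimator satisfies $E|\bar\beta-\beta|^2\ge c\min(1,p/N)$.
\end{Lemma}

\begin{proof}
Let $\delta\le1/8$. A ball of radius $2\delta$ in $\RR^{p-1}$ contains $2^{p-1}$ points at mutual distances at least $\delta$. Lifting them to the sphere gives unit vectors at mutual distances in $[\delta,8\delta]$. A uniform $v$ is obtained by applying a uniformly random rotation to a random member of this set. Conditionally on the rotation, apply Fano's inequality with $\delta^2$ a small multiple of $\min(1,p/N)$.
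\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sel}]
A wrong model implies $|\hat\theta-\theta|\ge1$, and a wrong set of variables implies $|\hat\theta-\theta|\ge t_N$. Apply Markov's inequality and Theorem \ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The assumptions force $p\to\infty$ and $k>10$. By Theorem \ref{thm:exist}(iii), $I_1(v;\pi)$ and $N^{1/2}I_k(v;\pi)$ tend to zero in probability. It suffices to argue conditionally on any sequence of directions along which both tend to zero. At the true value $u=v$. Theorem \ref{thm:main}(i) gives $|\hat\theta-\theta|=O_P\{(p/N)^{1/2}\}$, so the selected model is correct with probability tending to 1.

Each of $\varphi_\theta$, $T_u^k\varphi_\theta$ and $T_u^k\varphi_\theta/p_\theta$ has the form $(a_1,\,a_2\beta+a_3x)$. Here the $a_i$ are smooth functions of $(y,\beta'x,\eta,|\beta|)$ that do not depend on $p$ and vanish when $(y,\beta'x)$ is outside the support of $\chi$. This has two consequences near the true $\theta$. The $j$th derivative of $\psi_\theta$ in $\theta$ has operator norm at most $C(1+|x|)^{j+1}$ for $j=0,1,2$. Also, $|e'\psi_\theta|\le C(1+|w'x|)$ for every unit vector $e=(h,w)$. All test functions below depend on $x$ through a bounded number of linear forms, and their norms are bounded uniformly in $p$.

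\emph{Mean.} For a unit vector $e$, $E(e'\psi_\theta)=\int\pi T_u^k(e'\varphi_\theta)\,d\Omega$. Hence $|E\psi_\theta|\le CI_k(v;\pi)=o(N^{-1/2})$.

\emph{Jacobian.} Let $K=E\nabla_\theta\psi_\theta$, and let a dot denote the derivative in $\theta$ along a unit vector $\tilde e$. Then
\[
e'K\tilde e=\int\pi\,T_u\big\{kT_u^{k-2}T_{\dot u}(e'\varphi_\theta)+T_u^{k-1}(e'\dot\varphi_\theta)\big\}d\Omega
-\int\pi\,(\tilde e's_\theta)\,T_u^k(e'\varphi_\theta)\,d\Omega .
\]
The first integral is $O\{I_1(v;\pi)\}$. By $k$ applications of \eqref{leib}, the second is
\begin{equation}\label{G}
E\{(\tilde e's_\theta)(e'\psi_\theta)\}=e'G\tilde e+O\{I_1(v;\pi)\},\qquad
G=\int\pi\chi\,(\partial_u^ks_\theta)(\partial_u^ks_\theta)'\,d\Omega .
\end{equation}
So $\|K+G\|_{\rm op}\to0$, and $\|G\|_{\rm op}$ is bounded.

Consider the integral of $(e'\partial_u^ks_\theta)^2$ over $\{|y|\le M,\ |\beta'x|\le M\}$. It does not depend on $p$, and it is a continuous function of $(h,u'w,|w-uu'w|)$, which ranges over a fixed compact set. By Lemma \ref{lem:score}, it is positive at each point of that set for large $M$. It increases with $M$, so one $M$ serves for all points. Since $\pi\ge\pi_*$, the smallest eigenvalue of $G$ is bounded away from zero, and $\|K^{-1}\|_{\rm op}$ is bounded. Taking $\tilde e=e$ in \eqref{G} and applying the Cauchy--Schwarz inequality on the support of $\chi$ shows that ${\rm Var}(e'\psi_\theta)$ is bounded away from zero as well.

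\emph{Expansion.} The derivative bounds and Chebyshev's inequality give
\[
|\Psi_N(\theta)|=O_P\{(p/N)^{1/2}\},\qquad \|\hat K-K\|_{\rm op}=O_P(p^2/N^{1/2}),
\]
\[
|\Psi_N(\theta)-\Psi_N(\hat\theta)-\hat K(\theta-\hat\theta)|=O_P(p^{5/2}/N).
\]
Thus $\check\theta-\theta=-K^{-1}\Psi_N(\theta)+O_P(p^{5/2}/N)$. As $p^5/N\to0$,
\[
N^{1/2}\{\mu(\check\theta)-\mu(\theta)\}=-N^{1/2}\nabla\mu(\theta)'K^{-1}\{\Psi_N(\theta)-E\psi_\theta\}+o_P(1).
\]
The summands on the right have bounded fourth moments and variance bounded away from zero, so Lyapunov's theorem applies. Finally, replacing $(\hat\theta,\hat K)$ by $(\theta,K)$ changes $\hat s$ by $O_P(p^{5/2}/N^{1/2})=o_P(1)$. Hence $\hat s^{\,2}$ is consistent for that variance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
\emph{Upper bounds.} We show that \eqref{stab} holds on $\Theta$ with $k=1$, $v=\beta/|\beta|$ and $\tilde v=\tilde\beta/|\tilde\beta|$, in each of two cases:
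\begin{enumerate}[(a)]
\item $Q_{\theta,\pi}$ has total mass at least $r_0$, and $r_0^2+\rho_0^2>1$;
\item $\pi\ge\pi_*$.
\end{enumerate}
The upper bounds then follow from \eqref{oracle}, \eqref{emp}, $EI_1(v;\pi)^2\le1/(4p)$, and boundedness of the loss.

As in Step 1 of Lemma \ref{lem:stab}, we may take $p=4$, $v=e_1$ and $\tilde v=e_1\cos\omega+e_2\sin\omega$, with $\sin\omega\ge0$. Put $Q=Q_{\theta,\pi}$, $\lambda=1/(1-\rho^2)$ and $a(y)=|\beta|(y-\alpha)/\sigma^2$. Direct calculation gives
\[
T_v(p_\theta\varphi)=p_\theta\big[\{\lambda v'x-a(y)\}\varphi-\partial_v\varphi\big].
\]
For fixed $\varphi\in C_c^\infty(\RR^5)$, the expression in square brackets therefore has integral $O(\delta)$ under $Q$. Its counterpart with tildes has integral $O(\delta)$ under $Q_{\tilde\theta,\tilde\pi}$, and hence under $Q$. Subtracting $\cos\omega$ times the first from the second gives
\begin{equation}\label{ode}
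\int\big[\{c_1\tilde\lambda x_2+c_2x_1-b(y)\}\varphi-c_1\partial_{e_2}\varphi\big]dQ=O(\delta),
\end{equation}
where $c_1=\sin\omega$, $c_2=(\tilde\lambda-\lambda)\cos\omega$ and $b=\tilde a-a\cos\omega$.

Let $\Delta=|c_1|+|c_2|+|b|$, where $|b|$ is the norm of the two coefficients of $b$. We claim that $|\theta-\tilde\theta|\le C\Delta$. If $\cos\omega\ge1/2$, this holds because $\theta$ is a Lipschitz function of $(v,\lambda,a)$ on $\Theta$. If $0\le\cos\omega<1/2$, then $c_1$ is bounded away from zero. If $\cos\omega<0$, then the slope of $b$ is bounded away from zero. This proves the claim.

Suppose that $\delta_n/\Delta_n\to0$ along a sequence. Divide \eqref{ode} by $\Delta_n$ and pass to subsequential limits as in Lemma \ref{lem:stab}. The limit $Q=Q_{\theta,\pi}$ still satisfies (a) or (b), since $p_{\theta_n}\to p_\theta$ in $L^1(\Omega)$. It satisfies \eqref{ode} with right side zero, for all $\varphi$ and some $(c_1,c_2,b)\ne0$.

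If $c_1=0$, a nonzero affine function vanishes $Q$-almost everywhere. This is impossible, because $Q$ is nonzero and has a Lebesgue density $q$. So $c_1\ne0$, and \eqref{ode} is a linear differential equation for $q$ in $x_2$. Let $z=(y,x_1,x_3,x_4)$ and let $\phi$ be the standard normal density. The solutions are
\[
q(z,x_2)=q_0(z)\,\tilde\lambda^{1/2}\phi\big[\tilde\lambda^{1/2}\{x_2-\xi(z)\}\big],
\]
where $\xi$ is affine. Under $\theta$, $X_2$ is independent of $(Y,X_1,X_3,X_4)$. If $q_1$ is the density of the latter, then also $q=\pi\,q_1(z)\phi(x_2)$.

In case (b), the two expressions are incompatible as $|x_2|\to\infty$, since $\tilde\lambda>1$. In case (a), $q\le q_1(z)\phi(x_2)$ holds for almost every $z$ and, by continuity, all $x_2$. Taking $x_2=\xi(z)$ gives $\tilde\lambda^{1/2}q_0\le q_1$. Integration yields $r_0\le\tilde\lambda^{-1/2}\le(1-\rho_0^2)^{1/2}$, a contradiction.

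\medskip
\emph{Lower bounds in (i) and (ii).} Given $b_1,b_2\in\RR^p$, a number $d>0$ and a small angle $\omega>0$, put
\[
\ell_1=y-b_1'x,\quad \ell_2=d-b_2'x,\quad
\tilde\ell_1=\ell_1\cos\omega+\ell_2\sin\omega,\quad \tilde\ell_2=-\ell_1\sin\omega+\ell_2\cos\omega .
\]
Define $(\tilde b_1,\tilde b_2)$ from $(b_1,b_2)$ by the same rotation. Consider two populations:
\begin{align*}
(\alpha,\sigma,\beta)&=(0,\,1,\,b_1), & \pi&=(\cos\omega)\exp(-\ell_2^2/2);\\
(\tilde\alpha,\tilde\sigma,\tilde\beta)&=(-d\tan\omega,\ 1/\cos\omega,\ \tilde b_1/\cos\omega), & \tilde\pi&=\exp(-\tilde\ell_2^{\,2}/2).
\end{align*}
Because $\ell_1^2+\ell_2^2=\tilde\ell_1^{\,2}+\tilde\ell_2^{\,2}$, they give the same distribution of observed data. Their common response rate is
\begin{equation}\label{rate}
(\cos\omega)(1+|b_2|^2)^{-1/2}\exp\big[-d^2/\{2(1+|b_2|^2)\}\big].
\end{equation}

For the first population, draw $b_1$ and $b_2$ independently from $N(0,\tau_1I_p/p)$ and $N(0,\tau_2I_p/p)$. For the second, draw $\tilde b_1$ and $\tilde b_2$ in this way. The propensity $\pi$ depends only on $b_2$, and $\tilde\pi$ only on $\tilde b_2$. So under either prior, the direction of the coefficient vector is uniform and independent of its length and of the propensity. The squared multiple correlation tends in probability to $\tau_1/(1+\tau_1)$. The Kullback--Leibler divergence between the two laws of $(b_1,b_2)$ is
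\begin{equation}\label{kl}
p\,(\sin\omega)^2(\tau_1-\tau_2)^2/(2\tau_1\tau_2),
\end{equation}
and it bounds the divergence between the two laws of the data for every $N$.

Suppose that \eqref{kl} is at most $1/2$. By Pinsker's inequality, the two probabilities that an estimator misses the intercept by at least $(d\tan\omega)/2$ sum to at least $1/2$. Suppose also that, with probability tending to 1 under each prior, the parameter lies in $\Theta$ and \eqref{rate} is at least $r_0$. Then $\mathcal R(\bar\theta)\ge(d\tan\omega)^2/32$ for large $p$.

For (ii), take $\tau_1=\tau_2=\tau$ with $\rho_0^2<\tau/(1+\tau)<\min(\rho_1^2,1-r_0^2)$. Then \eqref{kl} is zero, $|b_2|^2\to\tau$ in probability, and $(1+\tau)^{-1/2}>r_0$. Small constants $d$ and $\omega$ meet all the requirements.

For (i), take $\tau_1/(1+\tau_1)\in(\rho_0^2,\rho_1^2)$, small constants $\tau_2$ and $d$, and $\omega$ a small multiple of $p^{-1/2}$. Then $|b_2|^2\to\tau_2$ under both priors, and we obtain $\mathcal R(\bar\theta)\ge c/p$. Lemma \ref{lem:fano}, with $\pi=1$, supplies the term $\min(1,p/N)$.

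\medskip
\emph{Lower bound in (iii).} Fix $\sigma=1$ and an admissible $|\beta|$. For a small constant $c_0$, put $\tau=c_0/\log N$ and $\Delta=c_0(\tau/p)^{1/2}$. Given $b\in\RR^p$, let $\tilde b=b+\Delta\beta$, and compare
\[
\alpha=0,\quad\pi=\tfrac12\exp(b'x)
\qquad\text{with}\qquad
\tilde\alpha=\Delta,\quad\tilde\pi=\tfrac12\exp(\tilde b'x-\Delta y+\Delta^2/2),
\]
where both propensities are clipped to $[1/4,1]$. The two respondent densities agree wherever neither is clipped.

If $|b|^2\le2\tau$, then under either population both exponents are normal, with mean $O(\Delta^2)$ and variance at most $3\tau$. For small $c_0$, clipping therefore has probability at most $1/(20N)$. The laws of the two samples are then within $1/10$ in total variation.

Draw $b$ for the first population, and $\tilde b$ for the second, from $N(0,\tau I_p/p)$ independently of $v$. The divergence between the two laws of $(v,b)$ is $p\Delta^2|\beta|^2/(2\tau)=c_0^2|\beta|^2/2$, and $P(|b|^2>2\tau)\to0$. So for small $c_0$ and large $p$, the two laws of the data are within $1/2$ in total variation. Hence $\mathcal R_*(\bar\theta)\ge\Delta^2/16$, which is of order $1/(p\log N)$.
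\end{proof}

\begin{thebibliography}{99}

\bibitem[Arnold and Press(1989)]{arnold1989}
Arnold, B. C. and Press, S. J. (1989). Compatible conditional distributions. \emph{Journal of the American Statistical Association}, 84:152--156.

\bibitem[Chen(1995)]{chen1995}
Chen, Jiahua (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics}, 23:221--233.

\bibitem[Chen and Shao(2025)]{chen2025}
Chen, J. and Shao, J. (2025). Instrument, variable and model selection with nonignorable nonresponse. arXiv:2509.12557.

\bibitem[Chen et al.(2021)]{chen2021}
Chen, J., Shao, J., and Fang, F. (2021). Instrument search in pseudo-likelihood approach for nonignorable nonresponse. \emph{Annals of the Institute of Statistical Mathematics}, 73:519--533.

\bibitem[De et al.(2020)]{de2020}
De, A., Mossel, E., and Neeman, J. (2020). Robust testing of low-dimensional functions. arXiv:2004.11642.

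\bibitem[D'Haultf{\oe}uille(2010)]{dh2010}
D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics}, 154:1--15.

\bibitem[Diakonikolas et al.(2023)]{diak2023}
Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2023). Agnostically learning multi-index models with queries. arXiv:2312.16616.

\bibitem[Janzing and Sch\"olkopf(2018)]{janzing2018}
Janzing, D. and Sch\"olkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. \emph{Journal of Causal Inference}, 6(1).

\bibitem[Koles\'ar et al.(2015)]{kolesar2015}
Koles\'ar, M., Chetty, R., Friedman, J., Glaeser, E., and Imbens, G. W. (2015). Identification and inference with many invalid instruments. \emph{Journal of Business \& Economic Statistics}, 33:474--484.

\bibitem[Kouridakis et al.(2026)]{kouridakis2026}
Kouridakis, A., Mehrotra, A., Kalavasis, A., and Caramanis, C. (2026). Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534.

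\bibitem[Linero(2021)]{linero2021}
Linero, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.

\bibitem[Ma et al.(2024)]{ma2024}
Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

\bibitem[Miao et al.(2016)]{miao2016}
Miao, W., Ding, P., and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association}, 111:1673--1683.

\bibitem[Spielman and Teng(2004)]{spielman2004}
Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463.

\bibitem[Tang et al.(2003)]{tang2003}
Tang, G., Little, R. J. A., and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika}, 90:747--764.

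\bibitem[van der Vaart and Wellner(1996)]{vw1996}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Verchand et al.(2026)]{verchand2026}
Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

\bibitem[Wang et al.(2021)]{wang2021}
Wang, L., Shao, J., and Fang, F. (2021). Propensity model selection with nonignorable nonresponse and instrument variable. \emph{Statistica Sinica}, 31:647--672.

\bibitem[Wang et al.(2014)]{wang2014}
Wang, S., Shao, J., and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica}, 24:1097--1116.

\bibitem[Zhang et al.(2016)]{zhang2016}
Zhang, K., Zhang, J., Huang, B., Sch\"olkopf, B., and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. In \emph{Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence}.

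\bibitem[Zhao and Shao(2015)]{zhao2015}
Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. \emph{Journal of the American Statistical Association}, 110:1577--1590.

\bibitem[Zhao et al.(2021)]{zhao2021}
Zhao, P., Wang, L., and Shao, J. (2021). Sufficient dimension reduction and instrument search for data with nonignorable nonresponse. \emph{Bernoulli}, 27:930--945.

\end{thebibliography}

\end{document}
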